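\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite,enumerate,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\mc}[1]{\mathcal{#1}}

\title{Finding a Subset of Non-defective Items under Dilution Noise: Explicit Test Matrices and the Trade-off between Tests and Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In non-defective subset recovery, pooled tests are used to find $L$ non-defective items among $N$ items, of which $K$ are defective. Sharma and Murthy showed that, for a given defective set, $O(K\log K)$ random noisy tests suffice when $(K+L)/N$ is bounded away from one. We strengthen this guarantee in two directions. We assume a fixed dilution probability $u\in(0,1/2]$ and a fixed additive noise probability $q\in[0,1)$, that $K/N$ and $L/N$ have limits with sum less than one, and that $\lambda=KL/(N-K)\to\infty$.

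First, we construct an explicit non-adaptive test matrix that succeeds for every defective set, with high probability over the noise. If $L=o(N)$ and $\log(N/L)/\log\lambda$ has a finite limit, its number of tests is optimal among all fixed matrices, including the leading constant. If $L=\Theta(N)$, it is asymptotically within a factor $e$ of optimal, and within a factor $2$ if also $K=o(N)$.

Second, we determine the cost of limiting the number of stages. With $r$ stages of randomized testing, $(1+o(1))\lambda\log^{(r)}\lambda/C$ tests are necessary and sufficient whenever the iterated logarithm $\log^{(r)}\lambda$ tends to infinity, where $C$ is an explicit constant. Thus a second stage replaces $\log\lambda$ by $\log\log\lambda$. The smallest possible order, $\Theta(\lambda)$, is reached with $\log^*\lambda-O(1)$ stages and no fewer.
\end{abstract}

\section{Introduction}\label{sec:intro}

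In group testing \cite{Dorfman,AJS}, a population of $N$ items contains $K$ defective ones, and a test on a pool of items reports whether the pool contains a defective. The report may be wrong. Additive noise turns a negative test positive, and dilution hides a defective item that is present in the pool \cite{Atia}. The tests are non-adaptive if all pools are chosen in advance. In a multi-stage scheme, the pools of each stage may depend on the outcomes of earlier stages.

Most of the literature seeks the defective set. Sharma and Murthy \cite{SM_it,SM} studied the problem of finding just $L$ items that are all non-defective, motivated by the search for unoccupied frequency bands. Their main algorithmic result \cite[Theorem 1]{SM} concerns a random Bernoulli test matrix and a given defective set. When $(K+L)/N$ is bounded away from one, it shows that two efficient decoders have error probability $O(K^{-c_0})$ with
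\begin{equation}\label{eq:SM}
M=O\left(\frac{(1+c_0)K\log K}{(1-u)(1-q)}\right)
\end{equation}
tests, where $u$ and $q$ are the dilution and additive noise probabilities. For $L=\Theta(N)$, this is a factor $\log^2K$ above their lower bound. The extension to all defective sets stated in \cite[Corollary 1]{SM} uses $O(K\log N)$ tests, and deterministic constructions are left there as an open problem.

Later work has found sharp thresholds for other recovery criteria. For exact recovery from noisy tests, Chen and Scarlett \cite{CS} treat two random designs in the sparse regime. Hintze, Krieg, Scheftelowitsch and Zhu \cite{HKSZ} treat arbitrary adaptive and non-adaptive schemes when $K=\Theta(N)$ and the outcomes pass through a binary channel. Finding non-defective items amounts to finding a superset of the defective set, a problem studied by Scarlett and Cevher \cite{SC} and, for noiseless tests, by McMorrow and Scarlett \cite{MS}. Their thresholds concern supersets of size $o(N)$, whereas ours have size $N-L=\Theta(N)$. Explicit matrices have mostly been built for identifying the defectives, with a number of tests that grows with $N$; see \cite{Cheraghchi}. We know of no published result that improves the order of (\ref{eq:SM}) under dilution noise for $L=\Theta(N)$.

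In this work, we ask how many tests are needed if the matrix is fixed, and how much of (\ref{eq:SM}) is due to the lack of adaptivity. We assume that $u\in(0,1/2]$ and $q\in[0,1)$ are fixed, that $K/N$ and $L/N$ have limits with sum less than one, and that $\lambda\triangleq KL/(N-K)\to\infty$. Our contributions are the following.
\begin{itemize}
\item We give a non-adaptive algorithm, {\bf ExAl}, whose test matrix is explicit and serves every defective set.
\begin{itemize}
\item It has error probability at most $K^{-c_0}$ with a number of tests of the form (\ref{eq:SM}), and with a smaller constant than the one proved in \cite{SM} (Theorem~\ref{thm:unif}).
\item If $L=o(N)$ and $\log(N/L)/\log\lambda\to\xi<\infty$, it attains the sharp threshold for fixed matrices. We show that this threshold is $K\log\lambda/U(\xi)$ for an explicit function $U$ (Theorem~\ref{thm:sharp}).
\item If $L=\Theta(N)$, it is asymptotically optimal among fixed matrices up to a factor of at most $e$, or $2$ if $K=o(N)$ (Corollary~\ref{cor:unif}). We do not determine the exact constant in this case.
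\end{itemize}
\item We give a randomized $r$-stage algorithm, {\bf StAl}, and a matching strong converse. When $\log^{(r)}\lambda\to\infty$, the threshold is $\lambda\log^{(r)}\lambda/C$, with the same constant $C$ for every $r$ (Theorem~\ref{thm:stages}). For $r\ge2$, this is of smaller order than (\ref{eq:SM}).
\end{itemize}

Several ingredients come from earlier work. Using a few individual tests to imitate a genie who knows the other members of a pool is the idea of the SPOG algorithm of \cite{HKSZ}. That paper also uses a genie, and the removal of large pools and heavily tested items, in its lower bound. Our matrix places a small design on every neighborhood of a graph, in the manner of Tanner \cite{Tanner}, and the graphs are Alon's expanders \cite{Alon}. Leaving part of the population untested is a known device in approximate recovery; see \cite{MS}. The schedule of {\bf StAl} follows the protocol of Sa\u{g}lam and Tardos \cite{ST}, who proved a $\Theta(k\log^{(r)}k)$ bound for sparse set disjointness. Our lower bounds use a different argument from theirs, based on a discrete form of the Georgii--Nguyen--Zessin identity for point processes \cite{NZ}.

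Section~\ref{sec:model} sets up the model. Section~\ref{sec:results} presents the algorithms and theorems, which are discussed in Section~\ref{sec:disc} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} concludes.

\noindent\textbf{Notation:} Logarithms are natural, $\log^{(r)}$ is the $r$-fold iterate of $\log$, and $\log^*x$ is the least $r$ with $\log^{(r)}x\le1$. We write $[n]=\{1,\dots,n\}$, and $\II\{\cdot\}$ is an indicator. The symbols $\Bin(m,p)$ and $\mathrm{Poi}(\nu)$ denote binomial and Poisson random variables. In a graph, $\partial v$ is the set of neighbors of $v$. Implied constants may depend on all parameters that are held fixed, but never on the defective set.

\section{Signal Model}\label{sec:model}

Let $S_d\subset[N]$, with $|S_d|=K$, be the defective set. Test $l$ has a pool $P_l\subseteq[N]$ and an outcome $Y_l\in\{0,1\}$, and we put $J_l\triangleq|P_l\cap S_d|$. The noise is that of \cite{SM}. Each defective in a pool is missed with probability $u$, and the test is made positive with probability $q$, independently across items and tests. Hence $Y_l$ has law $W(\cdot|J_l)$, where
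\[
W(0|j)=z_j\triangleq(1-q)u^j,\qquad W(1|j)=1-z_j .
\]
A decoder outputs a set $\hat S_L$ of $L$ items, and it succeeds if $\hat S_L\cap S_d=\emptyset$.

Throughout the paper, $u\in(0,1/2]$ and $q\in[0,1)$ are fixed, the values $u,q,K$ are known, and $N\to\infty$ with
\begin{equation}\label{eq:regime}
\frac KN\to\beta_0,\qquad \frac LN\to\alpha_0,\qquad \alpha_0+\beta_0<1,\qquad \lambda\triangleq\frac{KL}{N-K}\to\infty .
\end{equation}
Either limit may be zero. Since $\lambda\le K$, we also have $K\to\infty$. We consider two kinds of guarantee.
\begin{enumerate}[(a)]
\item \emph{Uniform recovery.} The pools are the rows of one fixed matrix $\mathbf X\in\{0,1\}^{M\times N}$. For every $S_d$, the error probability over the noise, and over any coins used by the decoder, must be small. The set $S_d$ may depend on $\mathbf X$, but not on the noise. We do not ask that one realization of the noise be good for all sets at once.
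\item \emph{Non-uniform recovery in $r$ stages.} The pools of each stage may depend on random bits and on the outcomes of earlier stages. The error probability, for a given $S_d$, is taken over these bits and the noise. The setting of \cite[Theorem 1]{SM} has $r=1$.
\end{enumerate}

Suppose that an item shares a pool with $j$ other items that are defective. The outcome $y$ then gives the log-likelihood ratio
\[
w(y,j)\triangleq\log\frac{W(y|j)}{W(y|j+1)}
\]
in favor of the item being non-defective. Note that $w(0,j)=\log(1/u)$ and $w(1,j)<0$, with $w(1,0)=-\infty$ if $q=0$. For $Y\sim W(\cdot|j)$ and $s\ge0$, define
\[
D(j)\triangleq\EE\,w(Y,j),\qquad \psi_s(j)\triangleq\log\EE\,e^{s\,w(Y,j)} .
\]
In particular,
\[
D_0\triangleq D(0)=(1-q)\log\frac1u+q\log\frac{q}{1-(1-q)u}.
\]
Our thresholds involve the constants
\begin{align}
C(\beta)&\triangleq\max_{m\ge1}\ m\beta\,\EE D(\Bin(m-1,\beta))\quad(0<\beta<1),&
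C(0)&\triangleq\max_{\nu>0}\ \nu\,\EE D(\mathrm{Poi}(\nu)),\label{eq:C}\\
U(\xi)&\triangleq\inf_{s>\xi}\frac{\Phi(s)}{s-\xi}\quad(0\le\xi<\infty),&
\Phi(s)&\triangleq\max_{m\ge1}\ m\,\psi_s(m-1),\label{eq:U}
\end{align}
where $m$ ranges over the integers. The next lemma collects their properties.

\begin{lemma}\label{lem:facts}
\begin{enumerate}[(a)]
\item The functions $D$ and $\psi_s$, $s>0$, are positive, non-increasing and convex in $j$, and $\psi_s(j)\ge sD(j)$.
\item We have $\frac12(1-u)^2z_j\le D(j)\le u^jD_0$. There is a constant $V$ such that $\Var\,w(Y,j)\le VD(j)$ for all $j$, where $Y\sim W(\cdot|j)$.
\item The function $C$ is continuous on $[0,1)$, and $C(\beta)\ge\max\{\beta,1/e\}D_0$. Also,
\begin{equation}\label{eq:decay}
m\beta\,\EE D(\Bin(m-1,\beta))\le2D_0\,m\beta\,e^{-m\beta/2}.
\end{equation}
\item We have $U(\xi)\ge U(0)=D_0$, and $U(\xi)\ge m\log(1/u)$ for every integer $m\ge1$ with $\xi\ge m-1+\log(1-q)/\log u$. For each $\xi$, there is a probability vector $(\theta_m)_{m\ge1}$ with at most two nonzero entries such that
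\begin{equation}\label{eq:theta}
\sum_m\theta_m\,m\,\psi_s(m-1)\ge U(\xi)(s-\xi)\qquad\text{for all }s\ge0 .
\end{equation}
\end{enumerate}
\end{lemma}
Appendix~\ref{app:facts} contains the proof.

\section{Algorithms and Main Results}\label{sec:results}

Both algorithms work with \emph{blocks}, which are disjoint sets of items of equal size. A block enters a pool as a whole. It is \emph{clean} if it contains no defective item, and \emph{dirty} otherwise. Each algorithm decides which blocks to keep and outputs the first $L$ items of the kept blocks. If there are fewer than $L$ such items, it fails.

\subsection{Expander Based Algorithm}

The value of a test to one block depends on how many defectives the other blocks in the pool contain. We estimate these numbers from a short series of pilot tests, which are run together with all the other tests. An expander ensures that, wherever the defectives lie, most clean blocks have enough informative tests.

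The parameters are $\beta\in(0,1)$, $\eta\in(0,1-\beta)$, weights $\omega_1,\dots,\omega_{\bar m}\ge0$, an integer $H\ge1$, an even integer $\Delta>\bar m$, a threshold $\tau>0$ and a rate $\rho\in(0,1]$. The $n$ blocks are the vertices of a $\Delta$-regular graph whose nontrivial eigenvalues have absolute value at most $3\sqrt\Delta$. Such graphs can be constructed in deterministic polynomial time (Appendix~\ref{app:tools}).

\begin{framed}
\noindent{\bf ExAl} (Expander based algorithm):
\begin{itemize}
\item \emph{Pilot tests.} Test each block alone $\lceil\eta\tau\rceil$ times.
\item \emph{Main tests.} For each vertex $v$, each $m\le\bar m$ and each $m$-subset of $\partial v$, test the union of these $m$ blocks $\big\lceil\omega_m\tau\big/\big(\Delta\binom{\Delta-1}{m-1}\big)\big\rceil$ times.
\item For each block $j$, let $\hat\sigma_j$ be the $h\in\{0,\dots,H\}$ for which $z_h$ is closest to the fraction of its pilot tests that are negative.
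\item For each block $i$, call a main test $l$ containing $i$ \emph{usable} if every other block $j$ in it has $\hat\sigma_j<H$. Let $\hat J_l$ be the sum of $\hat\sigma_j$ over these other blocks, and compute
\[
\mc T(i)=\sum_{l\text{ usable}}w(Y_l,\hat J_l).
\]
\item Discard $i$ if $\mc T(i)<\tau$. Otherwise keep it with probability $\min\{1,\rho/\pi_i\}$. Here $\pi_i$ is the probability that $\mc T(i)\ge\tau$ when the outcomes of the usable tests are drawn independently from $W(\cdot|\hat J_l)$.
\end{itemize}
\end{framed}

The tests are non-adaptive and deterministic. When $\rho=1$, the decoder is deterministic as well. To state the first result, let
\[
\beta_1\triangleq\begin{cases}1-\alpha_0,&\beta_0=0,\\ \beta_0/(\alpha_0+\beta_0),&\beta_0>0,\end{cases}
\qquad\qquad C^\star\triangleq\sup_{\beta_0<\beta<\beta_1}C(\beta).
\]
Lemma~\ref{lem:facts}(c) gives
\begin{equation}\label{eq:Cstar}
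C^\star\ge\max\{C(\beta_0),\ \beta_1D_0,\ D_0/e\}.
\end{equation}

\begin{theorem}\label{thm:unif}
(Uniform recovery with {\bf ExAl}) Assume (\ref{eq:regime}), and fix $c_0,\epsilon>0$. For all large $N$, {\bf ExAl} with $\rho=1$ and suitable parameters uses a fixed, explicit matrix with
\[
M\le(1+c_0+\epsilon)\frac{K\log K}{C^\star}
\]
rows and, for every defective set, finds $L$ non-defective items with probability at least $1-K^{-c_0}$.
\end{theorem}

When $L=o(N)$, only a small fraction of the clean blocks has to be kept. Taking $\rho$ of order $L/N$ then leads to the exact threshold.

\begin{theorem}\label{thm:sharp}
(Threshold for uniform recovery) Assume (\ref{eq:regime}) and $\log(N/L)/\log\lambda\to\xi\in[0,\infty)$. Fix $\epsilon\in(0,1)$.
\begin{enumerate}[(a)]
\item Let $\alpha_0=0$. For all large $N$, {\bf ExAl} with suitable parameters uses a fixed, explicit matrix with
\[
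M\le(1+\epsilon)\frac{K\log\lambda}{U(\xi)}
\]
rows. Its error probability, maximized over all defective sets, tends to zero.
\item Let $\alpha_0\ge0$. For any fixed matrix with $M\le(1-\epsilon)K\log\lambda/U(\xi)$ rows and any decoder, possibly randomized, there is a defective set for which the probability of success is $o(1)$.
\end{enumerate}
\end{theorem}

\subsection{Multi-Stage Algorithm}

One stage has to remove all of the roughly $\lambda$ defectives that come with $L$ non-defective items. If a second stage follows, the first may leave about $\lambda/\log\lambda$ of them. The survivors can then be merged into so few blocks that testing each block $O(\log\lambda)$ times is cheap. The next algorithm iterates this idea. For a small constant $\delta>0$, put
\begin{equation}\label{eq:schedule}
x_t\triangleq\log^{(r+1-t)}\lambda,\qquad k_t\triangleq\frac{4^{-t}\lambda}{x_{t+1}},\qquad h_t\triangleq\frac{2^tk_{t-1}}{\delta}=\frac{4\cdot2^{-t}\lambda}{\delta x_t}.
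\end{equation}
Thus $x_1=\log^{(r)}\lambda$, $x_{t+1}=e^{x_t}\ge2x_t$, $x_r=\log\lambda$ and $x_{r+1}=\lambda$.

\begin{framed}
\noindent{\bf StAl} (Multi-stage algorithm): Let $g=\lceil\delta N/K\rceil$, $\beta=(1+\delta)\max\{\beta_0,\delta\}$ and $n=\lceil(1+5\delta)L/((1-\beta)g)\rceil$.
\begin{itemize}
\item \emph{Stage $1$.} Choose $ng$ items uniformly at random and split them into $n$ blocks. Run {\bf ExAl} with $\rho=1$, $\tau=(1+\delta)x_1$ and the parameters of Proposition~\ref{prop:full} below.
\item \emph{Stage $t=2,\dots,r$.} Let $n_{t-1}$ be the number of blocks kept so far, and fail if $n_{t-1}<h_t$. Merge them into new blocks, $\lfloor n_{t-1}/h_t\rfloor$ at a time, and drop the remainder. Test each new block alone $\lceil8(1+c_0)x_t/(1-q)^2\rceil$ times. Keep it if at least a fraction $\frac34(1-q)$ of these tests are negative.
\end{itemize}
\end{framed}

\begin{theorem}\label{thm:stages}
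(Threshold for non-uniform recovery in $r$ stages) Assume (\ref{eq:regime}), and fix $\epsilon\in(0,1)$ and $c_0>0$. There are constants $\delta>0$ and $A>1$ such that the following hold for all large $N$ and every $r\ge1$ with $\log^{(r)}\lambda\ge A$.
\begin{enumerate}[(a)]
\item {\bf StAl} uses $r$ stages and, in total, at most
\[
(1+\epsilon)\frac{\lambda\log^{(r)}\lambda}{C(\beta_0)}
\]
tests. For any given defective set, its error probability is $o(1)$. If $r\ge2$, it is at most $\lambda^{-c_0}$.
\item Let $S_d$ be uniformly distributed. Any randomized $r$-stage scheme that makes at most $(1-\epsilon)\lambda\log^{(r)}\lambda/C(\beta_0)$ tests in each stage succeeds with probability at most $\epsilon$.
\end{enumerate}
\end{theorem}

Since $r$ may grow with $N$, the theorem also tells us when further stages cease to improve the order.

\begin{corollary}\label{cor:logstar}
Assume (\ref{eq:regime}). Then $O(\lambda)$ tests in at most $\log^*\lambda$ stages give vanishing error probability. Any scheme that succeeds with probability greater than $1/2$ for every defective set needs $\Omega(\lambda)$ tests. If it uses $O(\lambda)$ tests, it needs $\log^*\lambda-O(1)$ stages.
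\end{corollary}

The two lower bounds together show how close Theorem~\ref{thm:unif} is to optimal.

\begin{corollary}\label{cor:unif}
Assume (\ref{eq:regime}) with $\alpha_0>0$, and let $\zeta_0\triangleq\alpha_0/(1-\beta_0)$. The least number $M_U$ of tests for uniform recovery with error probability at most $1/2$ satisfies
\[
\max\left\{\frac1{D_0},\frac{\zeta_0}{C(\beta_0)}\right\}-o(1)\le\frac{M_U}{K\log K}\le\frac1{C^\star}+o(1).
\]
The ratio of the two constants is at most $\min\{e,1/\zeta_0,1/\beta_1\}$. For $\beta_0=0$, it is at most $\min\{1/\alpha_0,1/(1-\alpha_0)\}\le2$.
\end{corollary}

\section{Discussion on the Theoretical Guarantees}\label{sec:disc}

\begin{enumerate}[(a)]
\item Comparison with the earlier upper bound: With the constant $8e^2$ obtained in its proof (in the arXiv version), the coefficient of $(1+c_0)K\log K$ in \cite[Theorem 1]{SM} tends, for the better of the two decoders, to
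\[
\frac{8e^2\,(1-u(1-q)/e)}{(1-u)(1-q)}\ \ge\ \frac{48}{(1-u)(1-q)} .
\]
By Lemma~\ref{lem:facts}(b), the coefficient in Theorem~\ref{thm:unif} satisfies
\[
\frac1{C^\star}\le\frac e{D_0}\le\frac{11}{(1-u)(1-q)},
\]
and it tends to zero as $u\to0$. For the values $u=0.05$ and $q=0.1$ used in \cite{SM}, the earlier coefficient is about $68$, while $e/D_0\approx1.10$.

\item Comparison with the earlier lower bound: For $\alpha_0>0$, the lower bound quoted in \cite{SM} has order $K/\log K$. Table~\ref{tab:summary} shows that the true order is $K\log K$ for one stage, with a random or a fixed matrix. It is $K\log\log K$ for two stages, and $K$ for unrestricted adaptivity.

\item The cost of fixing the matrix: A randomized scheme can confine itself to a sample that contains about $\lambda$ defectives. With a fixed matrix, all $K$ defectives may lie among the tested items. In the setting of Theorem~\ref{thm:sharp}(a), the two non-adaptive thresholds therefore differ by a factor of order $N/L$. At the other extreme, their ratio tends to one as $\zeta_0\to1$.

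\item Variation with $L$: When $\xi>0$, it suffices to keep the few clean blocks whose outcomes are unusually favorable. This is why $U(\xi)$ involves $\psi_s$ and not only the mean $D$. Pools of several blocks then matter. The term $m=1$ alone in (\ref{eq:U}) would give at most $\log(1/u)$, whereas $U(\xi)$ is unbounded by Lemma~\ref{lem:facts}(d).

\item Operational complexity: Each block of {\bf ExAl} lies in a bounded number of distinct pools. The probabilities $\pi_i$ therefore take a bounded number of values, each computable in $\tau^{O(1)}$ operations. Given the design and the sample, both algorithms decode in $O(M+L)$ arithmetic operations, compared with $O(MN)$ in \cite{SM}.

\item Limitations: The guarantee in \cite{SM} is non-asymptotic, covers $u=0$ and $L$ close to $N-K$, and includes a decoder that does not use $u$ and $q$. Ours do not have these features. The constants $H$ and $\Delta$ in our proofs are large, and we make no claim about performance at moderate $N$.
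\end{enumerate}

\begin{table}[t]
\centering
\caption{Number of tests under (\ref{eq:regime}). The first three rows hold up to a factor $1+o(1)$.}
\label{tab:summary}
\begin{tabular}{|l|c|c|}\hline
Setting & Necessary & Sufficient\\ \hline
Fixed matrix, $\alpha_0=0$, $\xi<\infty$ & $K\log\lambda/U(\xi)$ & $K\log\lambda/U(\xi)$\\ \hline
Fixed matrix, $\alpha_0>0$ & $\max\{1/D_0,\zeta_0/C(\beta_0)\}K\log K$ & $K\log K/C^\star$\\ \hline
$r$ stages, $\log^{(r)}\lambda\to\infty$ & $\lambda\log^{(r)}\lambda/C(\beta_0)$ & $\lambda\log^{(r)}\lambda/C(\beta_0)$\\ \hline
Any number of stages & $\Omega(\lambda)$ & $O(\lambda)$\\ \hline
\end{tabular}
\end{table}

\section{Proofs of the Main Results}\label{sec:proofs}

All the upper bounds rest on Proposition~\ref{prop:exal}, and the lower bounds in the theorems rest on Proposition~\ref{prop:insert}. The concentration inequalities that we use are stated in Appendix~\ref{app:tools}.

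\subsection{Analysis of {\bf ExAl}}

Put $\beta'\triangleq\beta+\eta<1$ and
\[
\bar\Psi(s)\triangleq(1-\eta)^2\sum_{m\le\bar m}\omega_m\,\EE\,\psi_s(\Bin(m-1,\beta')).
\]

\begin{proposition}\label{prop:exal}
Fix $\beta$, $\eta$ and the weights. Suppose that $\gamma>1$ and $b\ge0$ satisfy
\begin{equation}\label{eq:cond}
\bar\Psi(s)\ge\gamma s-b\qquad\text{for all }s\ge0 .
\end{equation}
Then there are constants $H,\Delta,\chi,n_0,\tau_0$ such that the following hold whenever $n\ge n_0$, $\tau\ge\tau_0$, $\rho\le e^{-b\tau}$, and the blocks contain at most $\beta n$ defective items in total.
\begin{enumerate}[(a)]
\item The number of tests is at most $n\tau\big(2\eta+\sum_m\omega_m/m\big)$.
\item Each dirty block is kept with probability at most $2\rho e^{-\tau}$.
\item There are at least $(1-\beta')n$ clean blocks that are each kept with probability at least $(1-\eta)\rho$.
\item The number $Z$ of kept blocks in any fixed set of blocks satisfies $\Var Z\le\chi\,\EE Z$ and, for $y>0$,
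\[
\PP(|Z-\EE Z|\ge y)\le2\chi\exp\big(-2y^2/(\chi^2n)\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\sigma_j$ be the number of defectives in block $j$, and put $\bar\sigma_j=\min\{\sigma_j,H\}$ and $\bar\omega=\sum_m\omega_m$. First choose $H$ with $\bar m/H\le\frac12\eta(1-\beta')^{\bar m}$. Call the pilot of block $j$ \emph{wrong} if $\hat\sigma_j\ne\bar\sigma_j$. These events are independent. The smallest gap among $z_0,\dots,z_H$ is $z_{H-1}-z_H$, so Hoeffding's inequality gives
\begin{equation}\label{eq:pilot}
\PP(\hat\sigma_j\ne\bar\sigma_j)\le2e^{-c_H\tau},\qquad c_H\triangleq\tfrac12\eta(z_{H-1}-z_H)^2 .
\end{equation}
The constant $c_H$ does not depend on $\Delta$. We may therefore choose an even $\Delta$ with
\begin{equation}\label{eq:Delta}
\Delta\ge\max\left\{\frac{4\bar\omega\bar m^2H\log(1/u)}{c_H},\ \frac{36H^2}{\eta^4},\ \frac{2\bar m^2}{\eta(1-\beta')^{\bar m}}\right\}.
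\end{equation}

\emph{Part (a).} Each block lies in the same number $d_m$ of main tests with $m$ blocks, and $\omega_m\tau\le d_m\le\omega_m\tau+O(1)$. The total number of tests is $n\lceil\eta\tau\rceil+n\sum_md_m/m$, which gives (a) for large $\tau$.

We record two more properties of the design. A block shares tests with at most $\Delta^2$ other blocks. Two blocks have at most $\Delta$ common neighbors, so for large $\tau$ the number of tests they share is at most
\begin{equation}\label{eq:share}
\sum_md_m\frac{m-1}{\Delta-1}\le\frac{2\bar\omega\bar m\tau}{\Delta}.
\end{equation}

\emph{Part (b).} Let $i$ be dirty, and condition on all pilot outcomes. On the outcomes of the usable tests of $i$, define the product laws
\[
Q_0=\prod_lW(\cdot|\hat J_l),\qquad Q_1=\prod_lW(\cdot|\hat J_l+1).
\]
Let $\mc A=\{\mc T(i)\ge\tau\}$. Since $\mc T(i)=\log(Q_0/Q_1)$, we have $Q_1(\mc A)\le e^{-\tau}Q_0(\mc A)=e^{-\tau}\pi_i$.

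We compare the true law $\prod_lW(\cdot|J_l)$ with $Q_1$, one test at a time. The event $\mc A$ is preserved when a positive outcome is changed to a negative one. So, if $J_l\ge\hat J_l+1$, replacing $W(\cdot|J_l)$ by $W(\cdot|\hat J_l+1)$ cannot decrease its probability. If instead $1\le J_l\le\hat J_l$, then
\[
W(y|J_l)\le u^{-\bar mH}\,W(y|\hat J_l+1)\qquad\text{for }y=0,1 .
\]
A test of this second kind contains a block other than $i$ whose pilot is wrong.

Let $F$ count the blocks other than $i$ that share a test with $i$ and have a wrong pilot. By (\ref{eq:share}), there are at most $2\bar\omega\bar m\tau F/\Delta$ tests of the second kind. By (\ref{eq:Delta}), the conditional probability of $\mc A$ is then at most $e^{c_H\tau F/2}e^{-\tau}\pi_i$. Hence the conditional probability of keeping $i$ is at most $\rho e^{-\tau}e^{c_H\tau F/2}$. Finally, (\ref{eq:pilot}) gives, for large $\tau$,
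\[
\EE\,e^{c_H\tau F/2}\le\big(1+2e^{-c_H\tau/2}\big)^{\Delta^2}\le2 .
\]

\emph{Part (c).} We first identify the blocks. Call a vertex $v$ \emph{crowded} if $\sum_{j\in\partial v}\bar\sigma_j>\beta'(\Delta-1)$. Let $\bar\beta\le\beta$ be the average of $\bar\sigma_j$ over all blocks. The eigenvalue bound gives
\[
\sum_v\Big(\frac1\Delta\sum_{j\in\partial v}\bar\sigma_j-\bar\beta\Big)^2\le\frac9\Delta\sum_j(\bar\sigma_j-\bar\beta)^2\le\frac{9H^2n}{\Delta}.
\]
Since $1/\Delta\le\eta/2$, a crowded vertex contributes at least $\eta^2/4$ to the left side. By (\ref{eq:Delta}), at most $\eta^2n$ vertices are crowded. Thus at most $\eta n$ blocks have more than $\eta\Delta$ crowded neighbors. Call a block \emph{good} if it is clean and is not one of these. There are at least $(1-\beta')n$ good blocks.

Fix a good block $i$. Condition on the pilot outcomes, and suppose that no block sharing a test with $i$ has a wrong pilot. For large $\tau$, this has probability at least $1-\eta/2$. Then $\hat J_l=J_l$ for every usable test of $i$, so these outcomes have law $Q_0$. We claim that
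\begin{equation}\label{eq:mgf}
\Psi_i(s)\triangleq\log\EE_{Q_0}e^{s\mc T(i)}=\sum_{l\text{ usable}}\psi_s(J_l)\ge\tau\bar\Psi(s)\qquad\text{for all }s\ge0 .
\end{equation}

To see this, let $v\in\partial i$ be uncrowded, and draw $m-1$ blocks independently and uniformly from $\partial v\setminus\{i\}$. The value $X$ of $\bar\sigma$ at one draw is a nonnegative integer with mean at most $\beta'$. By convexity, $\psi_s(j+X)\ge\psi_s(j)+X(\psi_s(j+1)-\psi_s(j))$. Since $\psi_s$ is non-increasing, it follows that
\[
\EE\,\psi_s(j+X)\ge(1-\beta')\psi_s(j)+\beta'\psi_s(j+1).
\]
Apply this to the draws one at a time. Their sum $J$ satisfies
\[
\EE\,\psi_s(J)\ge E_m\triangleq\EE\,\psi_s(\Bin(m-1,\beta'))\ge(1-\beta')^{\bar m}\psi_s(0).
\]
The probability that two draws coincide, or that some draw has $\bar\sigma=H$, is at most $\bar m^2/\Delta+\bar m/H\le\eta(1-\beta')^{\bar m}$. This event therefore contributes at most $\eta E_m$ to $\EE\,\psi_s(J)$. Conditioned on being distinct, the draws form a uniform subset. So the average of $\psi_s(J_l)\,\II\{l\text{ usable}\}$ over the $m$-subsets of $\partial v$ that contain $i$ is at least $(1-\eta)E_m$. At least a fraction $1-\eta$ of the neighbors of $i$ are uncrowded, so $\Psi_i(s)\ge(1-\eta)^2\sum_md_mE_m$. This proves (\ref{eq:mgf}).

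We now bound $\pi_i$ by exponential tilting. Let $\gamma'=(1+\gamma)/2$. By (\ref{eq:cond}) and (\ref{eq:mgf}), the function $\Psi_i(s)-s\gamma'\tau$ attains its minimum over $s\ge0$ at some $s^*$. Under the law $e^{s^*\mc T(i)-\Psi_i(s^*)}Q_0$, the score $\mc T(i)$ has mean $\Psi_i'(s^*)\ge\gamma'\tau$, with equality if $s^*>0$. It is a sum of $O(\tau)$ independent terms, each bounded by a constant that does not depend on $s^*$. By Chebyshev's inequality, for large $\tau$ it lies within $(\gamma-1)\tau/2$ of its mean with probability at least $1-\eta/2$.

If $s^*=0$, this gives $\pi_i\ge1-\eta/2$. If $s^*>0$, then $\tau\le\mc T(i)\le\gamma\tau$ on this event, and so
\[
\pi_i\ge(1-\eta/2)\,e^{\Psi_i(s^*)-s^*\gamma\tau}\ge(1-\eta/2)\,e^{-b\tau}.
\]
In both cases, $i$ is kept with conditional probability $\min\{\pi_i,\rho\}\ge(1-\eta/2)\rho$. Part (c) follows.

\emph{Part (d).} The decision on $i$ depends only on its own coin, the main tests that contain $i$, and the pilots of blocks within distance $2$ of $i$. Color the graph greedily with $\chi=\Delta^5$ colors so that blocks of the same color are at distance greater than $4$. The decisions within a color class are then mutually independent. Write $Z=\sum_cZ_c$, with one term for each class. Then $\Var Z\le\chi\sum_c\Var Z_c\le\chi\,\EE Z$. The tail bound follows by applying Hoeffding's inequality to each $Z_c$ with deviation $y/\chi$.
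\end{proof}

The following special case keeps almost all clean blocks.

\begin{proposition}\label{prop:full}
Fix $\beta,\delta\in(0,1)$. The parameters of {\bf ExAl}, with $\rho=1$, can be chosen so that the following hold whenever $n$ and $\tau$ exceed suitable constants and the blocks contain at most $\beta n$ defectives. There are at most $(1+\delta)\beta n\tau/C(\beta)$ tests. Each dirty block is kept with probability at most $2e^{-\tau}$. At least $(1-\delta)(1-\beta)n$ blocks are kept, except with probability $e^{-\Omega(n)}$. Proposition~\ref{prop:exal}(d) also holds.
\end{proposition}

\begin{proof}
Let $m$ attain $C(\beta)$ in (\ref{eq:C}). Put $\omega_m=(1+\delta/2)m\beta/C(\beta)$, and let all other weights be zero. Since $\psi_s\ge sD$, condition (\ref{eq:cond}) holds with $b=0$ and
\[
\gamma=(1-\eta)^2\omega_m\,\EE D(\Bin(m-1,\beta+\eta)).
\]
This tends to $1+\delta/2$ as $\eta\to0$. Choose $\eta$ so small that $\gamma>1$, $2\eta\le\delta\beta/(2C(\beta))$ and $(1-\eta)(1-\beta')>(1-\delta)(1-\beta)$. The claims follow from Proposition~\ref{prop:exal}, using parts (c) and (d) for the number of kept blocks.
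\end{proof}

\subsection{Proof of Theorem~\ref{thm:unif}}

Take $\beta\in(\beta_0,\beta_1)$, and form $n=\lceil K/\beta\rceil$ blocks of $g=\lfloor N/n\rfloor\ge1$ consecutive items each. Whatever $S_d$ is, they contain at most $\beta n$ defectives. If $\beta_0=0$, then $ng/N\to1$. If $\beta_0>0$, then $\liminf ng/N\ge\beta_0/\beta$. In both cases, $\beta<\beta_1$ gives $\liminf(1-\beta)ng/N>\alpha_0$. Hence $(1-\delta)(1-\beta)ng\ge L$ for small $\delta$ and large $N$.

Apply Proposition~\ref{prop:full} with $\tau=(1+c_0)\log K+\log4$. The error probability is at most $2Ke^{-\tau}+e^{-\Omega(K)}\le K^{-c_0}$. The number of tests is at most $(1+\delta+o(1))(1+c_0)K\log K/C(\beta)$. It remains to choose $\beta$ with $C(\beta)$ close to $C^\star$, and then $\delta$ small.

\subsection{Proof of Theorem~\ref{thm:sharp}(a)}

Write $U=U(\xi)$, and let $f(s)$ be the left side of (\ref{eq:theta}). By Lemma~\ref{lem:facts}(a), $f(s)\ge c_1s$ for a constant $c_1>0$. Put $\omega_m=(1+\epsilon/2)m\theta_m/U$. Choose $\beta\in(\beta_0,1)$ close to one, and then $\eta\in(0,1-\beta)$ small, so that
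\begin{equation}\label{eq:choice}
(1-\eta)^2(1+\epsilon/2)\ge1+\epsilon/4,\qquad \frac{2\eta U+1+\epsilon/2}{\beta}<1+\epsilon .
\end{equation}
Since $\Bin(m-1,\beta')\le m-1$ and $\psi_s$ is non-increasing,
\[
\bar\Psi(s)\ge(1+\epsilon/4)\frac{f(s)}U\ge\gamma^2s-\xi,\qquad\text{where }\gamma\triangleq\Big(1+\frac{\epsilon c_1}{4U}\Big)^{1/2}>1 .
\]
As $\bar\Psi\ge0$, we have $\bar\Psi\ge\bar\Psi/\gamma$. So (\ref{eq:cond}) holds with this $\gamma$ and $b=\xi/\gamma$.

Form $n=\lceil K/\beta\rceil$ blocks of $g=\lfloor N/n\rfloor$ consecutive items. We need to keep $n_L=\lceil L/g\rceil=\Theta(\lambda)$ of them. Set
\[
\tau=\log\lambda+\sqrt{\log\lambda},\qquad \rho=\frac{2n_L}{(1-\eta)(1-\beta')n}=\Theta(L/N).
\]
If $\xi=0$, then $b=0$, and $\rho\to0$ because $\alpha_0=0$. If $\xi>0$, then $\rho=\lambda^{-\xi+o(1)}$ and $b<\xi$. In either case $\rho\le e^{-b\tau}$ for large $N$, and Proposition~\ref{prop:exal} applies to every $S_d$.

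Part (a) of that proposition and (\ref{eq:choice}) give the bound on $M$. By part (b), some dirty block is kept with probability at most $2K\rho e^{-\tau}=O(\lambda e^{-\tau})=o(1)$. By part (c), the expected number of kept blocks is at least $2n_L$. By part (d) and Chebyshev's inequality, fewer than $n_L$ are kept with probability at most $2\chi/n_L=o(1)$.

\subsection{Proof of Theorem~\ref{thm:stages}(a)}

We choose $\delta\le1/5$ small, with $\delta<\beta_0$ if $\beta_0>0$, then $A$ large, and then $N$ large.

\subsubsection{The first stage}
We have $gK/N\to\beta/(1+\delta)$, and therefore
\[
\frac{ng}N\to\frac{(1+5\delta)\alpha_0}{1-\beta},\qquad \frac{\beta n}\lambda\to\frac{(1+\delta)(1+5\delta)(1-\beta_0)}{1-\beta}.
\]
As $\delta\to0$, we have $\beta\to\beta_0$. So, for small $\delta$, the first limit is less than one and the second is close to one. In particular, $ng\le N$ and $\beta n\le2\lambda$. By the continuity of $C$, the number of tests in this stage is at most
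\[
(1+\delta)^2\frac{\beta nx_1}{C(\beta)}\le(1+\epsilon/2)\frac{\lambda x_1}{C(\beta_0)} .
\]

The number of defectives in the sample is hypergeometric with mean $(1+o(1))\beta n/(1+\delta)$. It is at most $\beta n$ except with probability $e^{-\Omega(\lambda)}$, and we condition on such a sample. By Proposition~\ref{prop:full}, except with probability $e^{-\Omega(\lambda)}$, we have $n_1\ge(1-\delta)(1-\beta)n$. The kept blocks then contain at least $(1-\delta)(1+5\delta)L\ge(1+3\delta)L$ items. The expected number of dirty blocks kept is at most $4\lambda e^{-(1+\delta)x_1}$. For $r=1$, this equals $4\lambda^{-\delta}=o(1)$, and the proof is complete.

Let $r\ge2$. Since $2^{r-1}\le x_r/x_1\le\log\lambda$, we have
\begin{equation}\label{eq:kt}
k_t\ge\lambda/\log^3\lambda\qquad\text{for }1\le t<r .
\end{equation}
The expectation above equals $16e^{-\delta x_1}k_1$, which is at most $k_1/2$ for large $A$. By Proposition~\ref{prop:exal}(d) and (\ref{eq:kt}), at most $k_1$ dirty blocks are kept, except with probability $\exp(-\lambda^{1-o(1)})$. For large $A$, we also have $(1-\delta)(1-\beta)n\ge\lambda/(\delta x_2)=h_2$.

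\subsubsection{The later stages}
Suppose that stage $t\ge2$ starts with $n_{t-1}\ge h_t$ blocks, of which at most $k_{t-1}$ are dirty. The number of new blocks lies between $h_t-1$ and $2h_t$. Each holds at most a fraction $1/h_t$ of the current items, and at most $k_{t-1}$ of them are dirty. By (\ref{eq:schedule}), the stage uses $O(h_tx_t)=O(2^{-t}\lambda/\delta)$ tests. All later stages together thus use $O(\lambda/\delta)$ tests, which is at most $(\epsilon/2)\lambda x_1/C(\beta_0)$ for large $A$.

A test of a clean block is negative with probability $1-q$. For a dirty block, this probability is at most $(1-q)/2$. By Hoeffding's inequality, each decision is wrong with probability at most $e^{-(1+c_0)x_t}$, and the decisions are independent. Using $x_t\ge2^{t-1}A$ and $A\ge32/\delta$, the expected number of wrong decisions is at most
\begin{equation}\label{eq:wrong}
2h_te^{-(1+c_0)x_t}=\frac{8\cdot2^t}{\delta x_t}\,k_te^{-c_0x_t}\le\tfrac12k_te^{-c_0x_t}.
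\end{equation}
For $t<r$, the Chernoff bound shows that there are at most $k_t$ wrong decisions, except with probability $e^{-k_t/6}$. For $t=r$, we have $k_r=4^{-r}$, and (\ref{eq:wrong}) shows that there is no wrong decision, except with probability $\lambda^{-c_0}/32$.

Suppose that there are at most $k_t$ wrong decisions. Then at most $k_t$ dirty blocks are kept. The stage discards at most $k_{t-1}+k_t$ new blocks and a remainder smaller than one new block. So it loses at most a fraction $3k_{t-1}/h_t=3\delta2^{-t}$ of the items. For $t<r$, it leaves $n_t\ge h_t-3k_{t-1}\ge h_t/2\ge h_{t+1}$ blocks, and the induction continues.

At the end, no dirty block remains, and at least $(1+3\delta)(1-3\delta/2)L\ge L$ items do. By (\ref{eq:kt}), the total probability of failure is at most $\lambda^{-c_0}/32+\exp(-\lambda^{1-o(1)})\le\lambda^{-c_0}$.

\subsection{A Common Step in the Lower Bounds}

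In both lower bounds, $S_d$ is drawn independently of the random bits of the scheme. We may therefore condition on these bits and treat the scheme as deterministic. We take it to be defined on all outcome sequences, and to always output $L$ items. By adding empty pools, we may also assume that each stage has a fixed number of tests.

Fix a set $S_0$ with $|S_0|\le K$, and let $S_d$ be uniform among the $K$-sets that contain $S_0$. For $i\notin S_d$, let $\ell_t(i)$ be the sum of $w(Y_l,J_l)$ over the tests $l$ of the first $t$ stages whose pools contain $i$. This is the evidence that $i$ is non-defective, as seen by a genie who knows the status of all other items. It is finite almost surely. Put
\[
\kappa\triangleq\frac{K-|S_0|+1}{N-K}.
\]
The first part of the next proposition says that success requires almost $L$ items with large evidence. The second says that a negative pool contains few items whose evidence is still small, however the pool is chosen.

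\begin{proposition}\label{prop:insert}
For any $r$-stage scheme and any real $a$, the following hold.
\begin{enumerate}[(a)]
\item Let $B=\{i\notin S_d:\ell_r(i)>a\}$ and $\phi\in(0,1)$. Then
\[
\PP(\hat S_L\cap S_d=\emptyset)\le\PP\big(|B|>(1-\phi)L\big)+\frac{e^a}{\phi\kappa L}.
\]
\item If test $l$ belongs to stage $t+1$, then
\[
\EE\Big[\II\{Y_l=0\}\,\big|\{i\in P_l\setminus S_d:\ell_t(i)\le a\}\big|\Big]\le\frac{e^a}\kappa .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\PP^+$ be the law obtained by running the same scheme with $S_d$ uniform among the $(K+1)$-sets that contain $S_0$. The scheme need not perform well under $\PP^+$. The prior probability of each such set is $\kappa$ times that of each admissible $K$-set. Let $\underline y$ denote the outcomes of the first $t$ stages. It determines the pools of the first $t+1$ stages. Hence, whenever $\PP(S,\underline y)>0$ and $i\notin S$,
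\[
\PP^+(S\cup\{i\},\underline y)=\kappa\,e^{-\ell_t(i)}\,\PP(S,\underline y).
\]
Summing over $(S,i,\underline y)$ gives, for every function $f\ge0$,
\begin{equation}\label{eq:gnz}
\kappa\,\EE\sum_{i\notin S_d}e^{-\ell_t(i)}f(S_d\cup\{i\},i,\underline y)\le\EE^+\sum_{i\in S_d}f(S_d,i,\underline y).
\end{equation}

For (a), take $t=r$ and $f(S,i,\underline y)=\II\{\hat S_L\cap S=\{i\}\}$. The right side of (\ref{eq:gnz}) is at most one, so
\[
\kappa\,\EE\Big[\II\{\hat S_L\cap S_d=\emptyset\}\sum_{i\in\hat S_L}e^{-\ell_r(i)}\Big]\le1 .
\]
If the scheme succeeds and $|B|\le(1-\phi)L$, the inner sum is at least $\phi Le^{-a}$. This proves (a).

For (b), take $f(S,i,\underline y)=\II\{i\in P_l\}\,u^{|P_l\cap S|-1}$. The right side of (\ref{eq:gnz}) is at most $\max_{j\ge1}ju^{j-1}=1$, because $u\le1/2$. Since $\PP(Y_l=0\,|\,S_d,\underline y)\le u^{J_l}$, we get
\[
\kappa\,\EE\Big[\II\{Y_l=0\}\sum_{i\in P_l\setminus S_d}e^{-\ell_t(i)}\Big]\le1 ,
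\]
and (b) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}(b)}

We use part of the defective set to limit the evidence available to every other item. By (\ref{eq:U}), we can fix $s>\xi$ such that
\[
M\Phi(s)\le(1-\epsilon/2)(s-\xi)K\log\lambda .
\]
Put $h=(1-\epsilon/4)(s-\xi)\log\lambda$. Let $S_0$ maximize
\[
\sum_{l=1}^M\ \sum_{j=0}^{|P_l\cap S|-1}\psi_s(j)\ -\ h|S|
\]
over all $S\subseteq[N]$, and write $j_l=|P_l\cap S_0|$. The set $S_0$ depends only on the matrix. Adding or removing one item cannot increase the objective, so
\begin{equation}\label{eq:local}
\sum_{l:\,i\in P_l}\psi_s(j_l)\le h\quad(i\notin S_0),\qquad\quad \sum_{l:\,i\in P_l}\psi_s(j_l-1)\ge h\quad(i\in S_0).
\end{equation}
Summing the second inequality over $i\in S_0$ gives
\[
h|S_0|\le\sum_{l:\,j_l\ge1}j_l\,\psi_s(j_l-1)\le M\Phi(s).
\]
Thus $|S_0|\le(1-\epsilon/4)K$, and so $\kappa L\ge\epsilon\lambda/4$.

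Let $S_d$ be uniform among the $K$-sets that contain $S_0$. Then $J_l\ge j_l$ for all $l$. By monotonicity and the first inequality in (\ref{eq:local}), every $i\notin S_d$ satisfies $\EE[e^{s\ell_1(i)}\,|\,S_d]\le e^h$. Put $\delta=\epsilon(s-\xi)/(8s)$ and $a=(1-\delta)\log\lambda$. By Markov's inequality, the set $B$ of Proposition~\ref{prop:insert}(a) satisfies
\[
\EE|B|\le Ne^{h-sa}=N\lambda^{-\xi-s\delta}=o(L),
\]
because $N/L=\lambda^{\xi+o(1)}$. Taking $r=1$ and $\phi=1/2$ in that proposition, the probability of success is at most $o(1)+8/(\epsilon\lambda^\delta)=o(1)$. This is an average over defective sets, so the same bound holds for at least one of them.

\subsection{Proof of Theorem~\ref{thm:stages}(b)}

Take $S_0=\emptyset$, so that $\kappa L\ge\lambda$. In this proof, put $\eta=\epsilon/20$. Each stage has $M\le(1-20\eta)\lambda x_1/C(\beta_0)$ tests, with $x_t$ as in (\ref{eq:schedule}). Define
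\[
a_t\triangleq(1-10\eta)x_t,\qquad B_t\triangleq\{i\notin S_d:\ell_t(i)>a_t\}.
\]
We show that $B_1$ is too small, and that the later stages add little to it. All $o(\cdot)$ terms below are uniform over $r$ and over the scheme, since $1\le x_1\le\log\lambda$.

\subsubsection{The first stage}
We claim that, for large $A$ and $N$,
\begin{equation}\label{eq:B1}
\PP\big(|B_1|>(1-4\eta)L\big)\le3\eta .
\end{equation}
Only the pools of the first stage appear in this step, and they are fixed sets. For $i\notin S_d$, let
\[
\mu_i\triangleq\EE[\ell_1(i)\,|\,S_d]=\sum_{l:\,i\in P_l}D(J_l).
\]

Give the items independent uniform labels in $[0,1]$, and let $S_d$ consist of the $K$ items with the smallest labels. Let $S'$ consist of the items with labels below $p\triangleq(K-K^{2/3})/N$. By Chebyshev's inequality, $S'\subseteq S_d$ with probability $1-o(1)$. For a set $P$ of $m$ items, put $Z(P)\triangleq|P\setminus S'|\,D(|P\cap S'|)$. Then
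\begin{equation}\label{eq:ZP}
\EE Z(P)=\frac{1-p}p\cdot mp\,\EE D(\Bin(m-1,p))\le\frac{1-p}p\,C(p).
\end{equation}
Note that $(1-p)/p=(1+o(1))L/\lambda$, that $1/p=O(L/\lambda)$, and that $C(p)\to C(\beta_0)$.

Call a pool \emph{large} if it has more than $\nu/p$ items, and \emph{small} otherwise. Let $Z'$ be the sum of $Z(P_l)$ over the large pools. By (\ref{eq:decay}) and (\ref{eq:ZP}), we can fix the constant $\nu$ so that $\EE Z'\le\eta^2Lx_1$. Then $Z'\le\eta Lx_1$ with probability at least $1-\eta$.

Let $d_i$ be the number of small pools that contain item $i$, so that $\sum_id_i\le M\nu/p$. Call $i$ \emph{light} if $d_i\le\sqrt\lambda$. The number of items that are not light is at most $M\nu/(p\sqrt\lambda)=O(Lx_1/\sqrt\lambda)=o(L)$.

Let $P_l'$ be the set of light items in $P_l$, and let $Z''$ be the sum of $Z(P_l')$ over the small pools. By (\ref{eq:ZP}), $\EE Z''\le(1-20\eta+o(1))Lx_1$. Each term of $Z''$ lies in $[0,D_0\nu/p]$. So changing whether a light item $i$ belongs to $S'$ changes $Z''$ by at most $d_iD_0\nu/p$, and the other items have no effect. The Efron--Stein inequality gives
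\[
\Var Z''\le p\sum_{i\text{ light}}\Big(\frac{d_iD_0\nu}p\Big)^2\le\frac{D_0^2\nu^3M\sqrt\lambda}{p^2}=O\Big(\frac{L^2x_1}{\sqrt\lambda}\Big)=o(L^2).
\]
Hence $Z''\le(1-19\eta)Lx_1$ with probability $1-o(1)$.

If $S'\subseteq S_d$, the monotonicity of $D$ shows that the sum of $\mu_i$ over the light non-defective items is at most $Z'+Z''$. Therefore, with probability at least $1-2\eta$,
\begin{equation}\label{eq:summu}
\sum_{i\notin S_d,\ i\text{ light}}\mu_i\le(1-18\eta)Lx_1 .
\end{equation}

Fix a set $S_d$ that satisfies (\ref{eq:summu}). The number of items in this sum with $\mu_i>(1-12\eta)x_1$ is at most $\frac{1-18\eta}{1-12\eta}L\le(1-6\eta)L$. For each of the others, Lemma~\ref{lem:facts}(b) and Chebyshev's inequality give
\[
\PP(\ell_1(i)>a_1\,|\,S_d)\le\frac{V\mu_i}{(2\eta x_1)^2}.
\]
The expected number of these other items in $B_1$ is thus at most $VL/(4\eta^2x_1)$, which is at most $\eta^2L$ for large $A$. Their number exceeds $\eta L$ with probability at most $\eta$. Adding the $o(L)$ items that are not light proves (\ref{eq:B1}).

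\subsubsection{The later stages}
A negative test raises the evidence of each non-defective item in its pool by $\log(1/u)$, and a positive test lowers it. An item in $B_{t+1}\setminus B_t$ therefore has $\ell_t(i)\le a_t$ and lies in at least $(a_{t+1}-a_t)/\log(1/u)$ negative pools of stage $t+1$. We have $a_{t+1}-a_t\ge x_{t+1}/4$ and $e^{a_t}=x_{t+1}e^{-10\eta x_t}$. Summing Proposition~\ref{prop:insert}(b) over the $M$ tests of that stage gives
\[
\EE|B_{t+1}\setminus B_t|\le\frac{\log(1/u)}{a_{t+1}-a_t}\cdot\frac{Me^{a_t}}\kappa\le\frac{4\log(1/u)}{C(\beta_0)}\,Lx_1e^{-10\eta x_t}.
\]
Since $x_t\ge x_1+t-1$, the sum over $1\le t<r$ is $O(Lx_1e^{-10\eta x_1})$, with a constant independent of $r$. For large $A$, it is at most $\eta^2L$. By Markov's inequality and (\ref{eq:B1}),
\[
\PP\big(|B_r|>(1-3\eta)L\big)\le4\eta .
\]
Finally, $e^{a_r}=\lambda^{1-10\eta}$. By Proposition~\ref{prop:insert}(a) with $\phi=3\eta$, the probability of success is at most $4\eta+\lambda^{-10\eta}/(3\eta)$. This is less than $\epsilon$ for large $N$.

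\subsection{Proof of Corollaries~\ref{cor:logstar} and~\ref{cor:unif}}

For Corollary~\ref{cor:logstar}, apply Theorem~\ref{thm:stages} with $\epsilon=1/2$. The largest $r$ with $\log^{(r)}\lambda\ge A$ satisfies $r\le\log^*\lambda$ and $\log^{(r)}\lambda<e^A$, so {\bf StAl} uses $O(\lambda)$ tests. Conversely, by part (b), an $r$-stage scheme with $O(\lambda)$ tests succeeds with probability at most $1/2$ whenever $\log^{(r)}\lambda$ exceeds a suitable constant. Hence $r\ge\log^*\lambda-O(1)$ is necessary.

Next, a deterministic scheme with $M$ tests has at most $2^M$ possible outputs, whatever the number of stages. Each of them avoids a uniformly random $S_d$ with probability at most $(1-L/N)^K\le e^{-KL/N}$. Since $KL/N=\Theta(\lambda)$, success probability $1/2$ requires $M=\Omega(\lambda)$. Randomized schemes are covered by conditioning on their random bits.

For Corollary~\ref{cor:unif}, note that $\alpha_0>0$ gives $\lambda=(\zeta_0+o(1))K$ and $\xi=0$. The two lower bounds are Theorem~\ref{thm:sharp}(b), with $U(0)=D_0$, and Theorem~\ref{thm:stages}(b), with $r=1$. The upper bound is Theorem~\ref{thm:unif} with $c_0$ and $\epsilon$ arbitrarily small. The bounds on the ratio follow from (\ref{eq:Cstar}).

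\section{Conclusions}\label{sec:concl}

For fixed dilution noise and in the regime (\ref{eq:regime}), the guarantee of \cite{SM} can be met with fewer tests by one explicit matrix that serves every defective set. The construction is asymptotically optimal when $L=o(N)$ and $\log(N/L)/\log\lambda$ has a finite limit. The logarithmic factor in the number of tests comes from the lack of adaptivity. With $r$ stages it becomes an $r$-fold iterated logarithm, and the leading constant stays the same as long as that logarithm diverges.

Two constants remain undetermined: that of uniform recovery for $0<\alpha_0<1-\beta_0$, and that of fully adaptive testing. It would also be of interest to extend the results to the range $N-K-L=o(N)$.

\appendices
\section{Proof of Lemma~\ref{lem:facts}}\label{app:facts}

\emph{Part (a).} For $s>0$, we have $\psi_s(j)=\log G(z_j)$, where
\[
G(z)=zu^{-s}+(1-z)^{1+s}(1-uz)^{-s},\qquad 0\le z\le1 .
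\]
On $[0,1)$, $G''(z)=s(1+s)(1-u)^2(1-z)^{s-1}(1-uz)^{-s-2}>0$. Also $G(0)=1$ and $G'(0)=u^{-s}-1-s(1-u)>0$. So $G$ is convex and increasing, and $\psi_s$ is positive and non-increasing in $j$.

The function $G-zG'$ has derivative $-zG''\le0$, and it vanishes at $z=1$, where $G=G'=u^{-s}$. It is therefore nonnegative and non-increasing. Hence $zG'/G=1-(G-zG')/G$ is non-decreasing, which means that $\log G$ is convex in $\log z$. As $\log z_j$ is affine in $j$, the function $\psi_s$ is convex in $j$.

As a function of $s$, $\psi_s(j)$ is a cumulant generating function. So $\psi_s(j)/s$ is non-decreasing in $s$ and tends to $D(j)$ as $s\downarrow0$. This gives $\psi_s\ge sD$, and $D$ inherits monotonicity and convexity. Its positivity follows from (b).

\emph{Part (b).} Write $z=z_j$. Then
\[
D(j)=z\log\frac1u-(1-z)\log\Big(1+\frac{(1-u)z}{1-z}\Big)\ge z\Big(\log\frac1u-(1-u)\Big)\ge\tfrac12(1-u)^2z ,
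\]
where the second term in the expression for $D(j)$ is read as zero if $z=1$. This expression is the relative entropy between Bernoulli laws with parameters $z$ and $uz$. It is convex in $z$ and vanishes at $z=0$, so $D(j)\le u^jD_0$. Since $y\log^2y\le(1-y)^2$ on $[0,1]$,
\[
\EE\,w(Y,j)^2\le z\log^2u+(1-z)\log^2(1-z)\le z(1+\log^2u).
\]
We may thus take $V=2(1+\log^2u)/(1-u)^2$.

\emph{Part (c).} By (b) and $u\le1/2$, we have $\EE D(\Bin(m-1,\beta))\le D_0(1-\beta/2)^{m-1}$, which gives (\ref{eq:decay}). Similarly, $\nu\,\EE D(\mathrm{Poi}(\nu))\le D_0\nu e^{-\nu/2}$.

For the lower bound, $C(\beta)\ge D_0\,m\beta(1-\beta)^{m-1}$ for every $m$. Taking $m=1$ gives $\beta D_0$. Now take $m=\lfloor1/\beta\rfloor$. The function $m\beta(1-\beta)^{m-1}$ increases on $[1/(m+1),1/m]$, so it is at least $(m/(m+1))^m\ge1/e$. For $\beta=0$, take $\nu=1$.

These bounds show that the maxima in (\ref{eq:C}) may be restricted to $m\beta\le\nu_0$ and $\nu\le\nu_0$, for an absolute constant $\nu_0$. Near any $\beta>0$, the function $C$ is then a maximum of finitely many polynomials, and so it is continuous. As $\beta\to0$, the total variation distance between $\Bin(m-1,\beta)$ and $\mathrm{Poi}(m\beta)$ tends to zero uniformly over $m\beta\le\nu_0$, and the points $m\beta$ become dense. Since $D$ is bounded, $C(\beta)\to C(0)$.

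\emph{Part (d).} Let $f_m(s)=m\psi_s(m-1)$, which is smooth and convex in $s$. The convexity of $G$ gives $\psi_s(j)\le G(z_j)-1\le u^j(u^{-s}-1)$, while $f_1(s)\ge sD_0$. So, on each bounded interval of $s$, the function $\Phi$ is the maximum of finitely many $f_m$. It follows that
\[
U(0)=\lim_{s\downarrow0}\Phi(s)/s=\max_mmD(m-1)=D_0 ,
\]
where the last step uses $mu^{m-1}\le1$. The bound $\Phi(s)\ge sD_0$ gives $U(\xi)\ge D_0$. For $\xi=0$, (\ref{eq:theta}) holds with $\theta_1=1$.

Keeping only the first term of $G$ gives
\[
f_m(s)\ge m\log(1/u)\Big(s-(m-1)-\frac{\log(1-q)}{\log u}\Big).
\]
This proves the second lower bound on $U(\xi)$, and shows that $\Phi(s)/s\to\infty$ as $s\to\infty$. For $\xi>0$, the infimum in (\ref{eq:U}) is therefore attained at some $s^*>\xi$. The line $U(\xi)(s-\xi)$ lies below $\Phi$ and touches it at $s^*$, so $U(\xi)$ is a subgradient of $\Phi$ at $s^*$. It is thus a convex combination of at most two derivatives $f_m'(s^*)$ with $f_m(s^*)=\Phi(s^*)$. Let $\theta$ be the weights of this combination. Then $\sum_m\theta_mf_m$ is convex and has the same line as its tangent at $s^*$, which proves (\ref{eq:theta}).

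\section{Expanders and Concentration Bounds}\label{app:tools}

We use the following published results.
\begin{enumerate}[(a)]
\item (Alon \cite[Theorem 1.3]{Alon}) Fix $\Delta\ge3$ and $\varepsilon>0$. For all sufficiently large $n$ with $n\Delta$ even, a deterministic polynomial time algorithm constructs a $\Delta$-regular graph on $n$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{\Delta-1}+\varepsilon$.
\item (Hoeffding and Chernoff bounds \cite{Hoeffding,BLM}) Let $Z$ be a sum of $n$ independent random variables with values in $[0,1]$. For $y>0$, each of $\PP(Z-\EE Z\ge y)$ and $\PP(Z-\EE Z\le-y)$ is at most $e^{-2y^2/n}$. If $\EE Z\le\mu$ and $0<\varepsilon\le1$, then $\PP(Z\ge(1+\varepsilon)\mu)\le e^{-\varepsilon^2\mu/3}$. The last bound also holds for hypergeometric $Z$.
\item (Efron--Stein inequality \cite[Theorem 3.1]{BLM}) Let $Z$ be a function of independent Bernoulli variables with parameter $p$. If changing the $i$th variable changes $Z$ by at most $b_i$, then $\Var Z\le p(1-p)\sum_ib_i^2$.
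\end{enumerate}

\end{document}
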